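\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{example*}{Example 1 revisited}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Hiding the Undesired Messages in Single-Server Multi-Message Private Information Retrieval\\ with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user who holds $M$ of the $K$ messages at a single server wants $N$ others without revealing their indices. In the partition scheme of Li and Gastpar, the user typically also decodes $N(N-1)$ messages that it did not ask for. We ask how well the undesired messages can be hidden. Call a scheme $u$-secure if a user who follows the protocol learns nothing about any $u$ of them, taken jointly. For $M\ge N$ and $K>M+N$, we show that no scheme, linear or not, is more than $(M-N+1)$-secure, and that this level forces a Steiner system $S(N,M+N,K)$. For fixed $M>N$ and all sufficiently large $K$, we construct an $(M-N)$-secure linear scheme over a suitable field of size $O(K)$. The level $M-N+1$ is attained for infinitely many $K$ when $N=1$, and when $N\in\{2,3\}$, $M\ge N$ and $M+2$ is a prime power. Finally, for fixed $M$, $N\ge2$ and $1\le u\le M-N$, and for large $K$, the minimum number of transmissions of a $u$-secure scheme is within absolute constant factors of $NK/(M-u)$.
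\end{abstract}

\section{Introduction}

A single server holds $K$ independent messages. A user already knows $M$ of them, and the server does not know which. The user wants $N$ further messages and must keep their indices private. Li and Gastpar~\cite{LG} treat this problem by splitting the messages into parts and sending $N$ MDS-coded combinations of each part.

A part that contains one demand message then yields $N-1$ more messages. In the running example of~\cite{LG}, the user asks for $X_2,X_5$ and also obtains $X_8,X_{12}$. The appendix of~\cite{LG} collects these extra messages in a set $\mathbf U_0$, and the count $|\mathbf U_0|=N(N-1)$ is an ingredient of its converse argument. We ask whether the extra messages can be avoided. More generally, we ask how many undesired messages can be kept jointly secret from the user, and how many transmissions this takes.

\subsection{Related Work}

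Private information retrieval (PIR) was introduced in~\cite{CGKS}. Kadhe {\it et al.}~\cite{Kadhe} showed that with side information and $N=1$, a single server must send $\lceil K/(M+1)\rceil$ symbols. The multi-message problem was posed independently in~\cite{LG} and~\cite{HGKRS}. Heidarzadeh {\it et al.}~\cite{HGKRS} showed that $K-M$ transmissions are needed when $N>M$, and pointed out that the user then learns messages beyond its demand. Our interest is in the case $M\ge N$.

Kadhe {\it et al.}~\cite{KHSK} identified linear schemes with the cooperative locally recoverable codes of Rawat {\it et al.}~\cite{RMV}. These two papers give the lower bound $NK/(M+N)$ and, for suitable parameters, graph-based schemes with $2NK/(M+N)$ transmissions. The latter beat the partition scheme when $N\ge3$ and $M$ is a large multiple of $N$. So the optimality claim of~\cite{LG} does not hold for all parameters, and we do not use it. None of these works limits what the user learns.

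Hiding all undesired messages at once is the goal of symmetric PIR~\cite{GIKM,SJ}. Chen {\it et al.}~\cite{CWJ} studied it with side information and several servers. Wang and Ulukus~\cite{WU} achieved it with one server by giving the user a random part of the server's secret randomness. Our user holds only messages. We therefore use a graded notion, the block security that Dau {\it et al.}~\cite{DSC} defined for index coding. We know of no earlier bound on it in the present model.

Our constructions use fibers of polynomials as recovery sets, an idea of Tamo and Barg~\cite{TB}. We count these fibers by the Galois-theoretic method that Micheli~\cite{Micheli} applied to such codes. Here the polynomial changes with the demand set, and one code has to serve all of them.

\subsection{Contributions}

Throughout, $K>M+N$, the user follows the protocol, and the designer may choose the message alphabet.
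\begin{itemize}
\item[(1)] For $M\ge N$, we prove that the security level of any scheme is at most $M-N+1$, and that equality forces a Steiner system $S(N,M+N,K)$.
\item[(2)] For $M>N$ and all sufficiently large $K$, we give a linear scheme, Gap-Coding, of level $M-N$. This is optimal whenever the Steiner system does not exist. We also reach $M-N+1$ in infinite families with $N\le3$.
\item[(3)] For $N\ge2$, $1\le u\le M-N$ and large $K$, we show that the minimum number of transmissions at level $u$ has order $NK/(M-u)$. Up to constant factors, each unit of security costs one side information message.
\end{itemize}

\section{System Model and Definitions}

Let $N\ge1$ and $K>M+N$. The messages $X_1,\dots,X_K$ are independent and uniform on a finite alphabet, and entropy is measured in units of one message. The demand set $\mathcal W$ and the side information set $\mathcal S$ form a uniformly random pair of disjoint subsets of $[K]$, of sizes $N$ and $M$. The user draws a query $Q$ from a distribution that depends on $(\mathcal W,\mathcal S)$. The triple $(\mathcal W,\mathcal S,Q)$ is independent of the messages. The answer $A$ is a function of $Q$, the messages and, possibly, private randomness of the server.

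A scheme is \emph{$u$-secure} if it meets three conditions.
\begin{enumerate}
\item \textbf{Retrieval Condition}: for every $(W,S)$,
\[
H(X_W\mid A,Q,X_S,\mathcal W=W,\mathcal S=S)=0.
\]
\item \textbf{Privacy Condition}: $I(\mathcal W;Q)=0$.
\item \textbf{Security Condition}: for every $(W,S)$ and every $U\subseteq[K]\setminus(W\cup S)$ with $|U|\le u$,
\[
I(X_U;A,Q,X_S\mid \mathcal W=W,\mathcal S=S)=0.
\]
\end{enumerate}
The case $u=0$ is the problem of~\cite{LG,HGKRS}. The number of transmissions is $H(A\mid Q)$, which for our linear schemes is the rank of the coding matrix. Let $u^*(K,M,N)$ be the largest $u$ for which a $u$-secure scheme exists over some alphabet. Let $R_u^*(K,M,N)$ be the infimum of the number of transmissions over all $u$-secure schemes.

A \emph{Steiner system} $S(N,M+N,K)$ is a family of $(M+N)$-subsets of $[K]$ such that each $N$-subset lies in exactly one member.

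\begin{definition}[\textbf{Base answer}]
A base answer of level $u$ is a possibly randomized function $A$ of the messages, together with an $M$-set $S(W)\subseteq[K]\setminus W$ for each $N$-set $W$, such that
\[
H(X_W\mid A,X_{S(W)})=0\qquad\text{and}\qquad H(X_U\mid A,X_{S(W)})=|U|
\]
for every $U$ of size at most $u$ that avoids $B(W):=W\cup S(W)$. The sets $B(W)$ are called blocks.
\end{definition}

The following reduction is the argument of~\cite{KHSK}, with the Security Condition added.

\begin{lemma}\label{lm:base}
In a $u$-secure scheme, the answer to each query of positive probability is a base answer of level $u$. Conversely, a base answer $A$ of level $u$ yields a $u$-secure scheme with $H(A)$ transmissions.
\end{lemma}
\begin{proof}
Condition on a value of $Q$. By privacy, every $W$ still has positive probability, jointly with some set $S(W)$. The messages and the answer are now independent of $(\mathcal W,\mathcal S)$, so the Retrieval and Security Conditions give the two identities.

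Conversely, a user with $(W,S)$ draws a uniform $N$-set $W'$. It sends a uniform permutation $\pi$ subject to $\pi(W)=W'$ and $\pi(S)=S(W')$. The server puts $X_i$ in position $\pi(i)$ and returns the base answer. Retrieval and security follow from the definition. Given $\mathcal W=W$, a permutation $\pi$ determines both $W'$ and $\mathcal S$, so it is sent with probability
\[
\left[\binom KN\binom{K-N}{M}\,N!\,M!\,(K-M-N)!\right]^{-1}=\frac1{K!}.
\]
This does not depend on $W$.
\end{proof}

Suppose the messages lie in $\F_q$ and $A$ is their syndrome with respect to a linear code $\mathcal C\subseteq\F_q^K$. Then $H(A)=K-\dim\mathcal C$, and $A$ is a base answer of level $u$ exactly when the following hold for every $W$.
\begin{itemize}
\item[(R)] Every codeword that vanishes on $S(W)$ vanishes on $W$.
\item[(S)] The codewords that vanish on $B(W)$ take every pattern of values on any set of at most $u$ other positions.
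\end{itemize}

\begin{example}\label{eg:1}
Take $M=5$ and $N=2$, as in the example of~\cite{LG}, and let $K=49$. The messages lie in $\F_{49}$, and the positions are labelled by $\F_{49}$. The server sends the $40$ symbols
\[
T_j=\sum_{a\in\F_{49}}a^jX_a,\qquad j\in\{0,1,\dots,37\}\cup\{42,43\},
\]
where $0^0=1$. The code $\mathcal C$ is spanned by the evaluations of $1,x,\dots,x^4$ and $x^7,\dots,x^{10}$. Each codeword therefore has the form $r+(x^7-x)g$ with $\deg r\le4$ and $\deg g\le3$.

Let $W=\{0,1\}$ and $S(W)=\{2,3,4,5,6\}$, so that $B(W)=\F_7$. A codeword that vanishes on $S(W)$ has $r=0$, which gives (R). The cubic $g$ remains free, so any four of the other $42$ messages are hidden.
\end{example}

\section{Main Results}

The first theorem determines the best security level for large $K$, up to one unit that is available only when a Steiner system exists.

\begin{theorem}\label{thm:main}
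Let $K>M+N$.
\begin{itemize}
\item[(a)] If $M<N$, then $u^*(K,M,N)=0$. If $M\ge N$, then $u^*(K,M,N)\le M-N+1$.
\item[(b)] If $M\ge N$, the blocks of any base answer of level $M-N+1$ form a Steiner system $S(N,M+N,K)$.
\item[(c)] If $M>N$ and $K$ is sufficiently large in terms of $M$, there is an $(M-N)$-secure linear scheme with $K-2M+N$ transmissions over a field of size $O_M(K)$.
\end{itemize}
\end{theorem}

\begin{remark}
In a Steiner system $S(N,M+N,K)$, the blocks through $N-1$ given points partition the other points into sets of size $M+1$. Hence, for $M\ge N$, we have $u^*(K,M,N)=M-N$ for every sufficiently large $K\not\equiv N-1\pmod{M+1}$.
\end{remark}

The extra unit does occur.

\begin{theorem}\label{thm:top}
Let $M\ge N$ and $K>M+N$. There is an $(M-N+1)$-secure linear scheme in each of the following cases.
\begin{itemize}
\item[(a)] $N=1$ and $M+1$ divides $K$.
\item[(b)] $N=2$, $M+2$ is a prime power, and $K=(M+2)^e$ for an integer $e\ge2$.
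\item[(c)] $N=3$, $M+2$ is a prime power, and $K=(M+2)^e+1$ for an integer $e\ge2$.
\end{itemize}
\end{theorem}

The scheme in case (a) is the download-optimal scheme of~\cite{Kadhe}, so security is free there. With two or more demand messages it has a price.

\begin{theorem}\label{thm:cost}
Fix $M$, $N\ge2$ and $1\le u\le M-N$, and put $d=(M-u)/N$. As $K\to\infty$,
\begin{align}
R_u^*(K,M,N)&\ge R_0^*(K,M-u,N-1)-o(K)\ge\frac{(N-1)K}{M-u+N-1}-o(K),\label{eq:lower}\\
R_u^*(K,M,N)&\le\frac{2K}{\lfloor d\rfloor-4}+o(K)\qquad\text{if } d\ge9.\label{eq:upper}
\end{align}
With no restriction on $d$,
\begin{align}
\Big(\frac13-o(1)\Big)\frac{NK}{M-u}\le R_u^*(K,M,N)\le\big(9+o(1)\big)\frac{NK}{M-u}.\label{eq:order}
\end{align}
The upper bounds are achieved by linear schemes. Moreover, for fixed $M\ge N\ge2$, every $(M-N+1)$-secure scheme needs at least $K-o(K)$ transmissions.
\end{theorem}

\begin{remark}
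When $N$ and $d$ are both large, \eqref{eq:lower} and \eqref{eq:upper} differ by a factor close to $2$, as do the bounds of~\cite{KHSK,RMV} without security. We do not determine the exact constant. We also leave open whether the level $M-N+1$ is ever attained for $M\ge N\ge4$, and how small $K$ can be in Theorem~\ref{thm:main}(c). Our proof needs a field with more than $(M!)^2$ elements.
\end{remark}

This section proves parts (a) and (b) of Theorem~\ref{thm:main}. The schemes are built in Section~\ref{sec:schemes}, and the lower bounds of Theorem~\ref{thm:cost} are proved in the Appendix.

Fix a base answer of level $u\ge1$. Write $h(T)=H(X_T\mid A)$ and $h(T\mid T')=H(X_T\mid A,X_{T'})$. For every block $B$ and every set $T$,
\begin{align}
h(B)\le M,\qquad h(T\mid B)\ge\min\{u,|T\setminus B|\}.\label{eq:basic}
\end{align}
Since conditioning does not increase entropy, we also have
\begin{align}
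h(T)\ge h(T\cap B)+\min\{u,|T\setminus B|\}.\label{eq:split}
\end{align}

\begin{lemma}\label{lm:escape}
If a block $B$ does not contain $W$, then $|B(W)\setminus B|\ge u+1$ and $h(B(W)\mid B)\ge u$.
\end{lemma}
\begin{proof}
Take $x\in W\setminus B$. Given $A$, the message $X_x$ is determined by the rest of $B(W)$. Hence $h(B(W)\mid B)\le|B(W)\setminus B|-1$. Both claims now follow from \eqref{eq:basic}.
\end{proof}

\begin{lemma}\label{lm:grow}
Let $J\subseteq Z\subseteq[K]$ with $|J|\le N-1$, and suppose that every block containing $J$ contains $Z$. Then there is an $N$-set $W$ with $W\cap Z=J$ and
\[
h(B(W)\mid Z)\ge N-1-|J|+u.
\]
\end{lemma}
\begin{proof}
Put $k=N-|J|$ and $J_0=J$. For $i=0,\dots,k-1$, choose a block $B_i\supseteq J_i$ and a point $x_i\notin B_i$, and put $J_{i+1}=J_i\cup\{x_i\}$. These choices are possible because $|J_i|\le N$ and $K>M+N$. Each $B_i$ contains $Z$, so $W=J_k$ meets $Z$ exactly in $J$.

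By \eqref{eq:basic}, $h(\{x_i\}\mid Z\cup J_i)\ge h(\{x_i\}\mid B_i)\ge1$. By Lemma~\ref{lm:escape}, $h(B(W)\mid Z\cup J_{k-1})\ge h(B(W)\mid B_{k-1})\ge u$. The chain rule gives
\[
h(B(W)\mid Z)=\sum_{i=0}^{k-2}h(\{x_i\}\mid Z\cup J_i)+h(B(W)\mid Z\cup J_{k-1})\ge k-1+u.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
By Lemma~\ref{lm:base}, it suffices to consider a base answer of level $u\ge1$. Lemma~\ref{lm:grow} with $J=Z=\emptyset$ gives $M\ge N-1+u$, which proves (a).

For (b), let $u=M-N+1$. Every $N$-set lies in a block, and we must show that this block is unique.

\emph{The case $M=N$.} The indices $i$ with $h(\{i\}\mid S(W))=0$ are exactly those of $B(W)$. Thus $S(W)$ determines $B(W)$, and hence $W$. The map $W\mapsto S(W)$ is therefore an injection from the $N$-sets to themselves, so it is a bijection. Any given $N$-set thus equals some $S(W)$. If a block $B$ contains it, then $h(B(W)\mid B)=0$, and \eqref{eq:basic} gives $B=B(W)$.

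\emph{The case $M>N$.} Here $u\ge2$, and we argue in three steps.

First, no point lies in all blocks. Let $Z$ be the intersection of all blocks, and apply Lemma~\ref{lm:grow} with $J=\emptyset$. The resulting $W$ avoids $Z$, so $Z\subseteq S(W)$ and
\[
M-|Z|\ge h(B(W)\mid Z)\ge N-1+u=M.
\]
Hence $Z=\emptyset$.

Second, $h(D)=|D|$ whenever $|D|\le M$. Suppose not, and let $D$ be a smallest counterexample. By the first step, some block does not contain $D$. Among such blocks choose $B$ with $|B\cap D|$ largest. Minimality of $D$ gives $h(B\cap D)=|B\cap D|$. By \eqref{eq:split}, we must then have
\[
|D\setminus B|\ge u+1\qquad\text{and}\qquad h(D)\ge|B\cap D|+u.
\]
Let $J$ consist of $B\cap D$ and one further point of $D$. Then $|J|\le|D|-u\le N-1$. By the choice of $B$, every block containing $J$ contains $D$. Lemma~\ref{lm:grow} with $Z=D$ now yields a block $B(W)\supseteq D$ with
\[
M\ge h(D)+h(B(W)\mid D)\ge(|J|-1+u)+(N-1-|J|+u)=M+u-1.
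\]
This contradicts $u\ge2$.

Third, suppose that distinct blocks $B,B'$ share $j\ge N$ points. By the second step and \eqref{eq:split},
\[
h(B')\ge\min\{j,M\}+\min\{u,M+N-j\}.
\]
If $j\ge M$, the right side exceeds $M$ because $j<M+N$. If $j<M$, it equals $\min\{j+u,M+N\}$, which again exceeds $M$. Both contradict \eqref{eq:basic}.
\end{proof}

\begin{remark}
Suppose we require only that no undesired message can be decoded in full, for any query. For $M=N$, this is possible \emph{if and only if} an $S(N,2N,K)$ exists. Necessity follows from the proof above, which for $M=N$ uses only that $h(\{i\}\mid B)>0$ for $i\notin B$.

For sufficiency, let $X_i$ consist of one bit $X_{i,B}$ for each block $B\not\ni i$ of the Steiner system. All messages then have equal length. The base answer lists $X_{i,B}+X_{j,B}$ for all $B$ and all $i,j\notin B$. Put $S(W)=B\setminus W$, where $B$ is the block containing $W$. Every other block misses a point of $S(W)$. So the user learns all bits except the bits $X_{i,B}$ with $i\notin B$, and it decodes exactly its demand.
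\end{remark}

\section{Secure Linear Coding Schemes}\label{sec:schemes}

\subsection{Gap-Coding}

For $1\le v\le m$, consider the following space of polynomials, whose exponents have a gap of length $N$:
\[
\mathcal G_{m,v}=\{r+x^{m+N}g:\ r,g\in\F_q[x],\ \deg r<m,\ \deg g<v\}.
\]
It has dimension $m+v$. For $B\subseteq\F_q$ write $\Pi_B=\prod_{a\in B}(x-a)$. Call $B$ \emph{admissible} for $\mathcal G_{m,v}$ if $|B|=m+N$ and $\deg(\Pi_B-x^{m+N})\le m-v$.

\begin{lemma}\label{lm:gap}
Let $B$ be admissible for $\mathcal G_{m,v}$. A member of $\mathcal G_{m,v}$ that vanishes at $m$ points of $B$ vanishes on all of $B$. The members that vanish on $B$ take every pattern of values on any set of at most $v$ points outside $B$.
\end{lemma}
\begin{proof}
If $\deg g<v$, then $(\Pi_B-x^{m+N})g$ has degree less than $m$. Hence
\[
\mathcal G_{m,v}=\{r+\Pi_Bg:\ \deg r<m,\ \deg g<v\}.
\]
Vanishing at $m$ points of $B$ forces $r=0$. The second claim follows by interpolating $g$, since $\Pi_B$ has no zero outside $B$.
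\end{proof}

We need every $N$-set, without exception, to extend to an admissible set. The next lemma is a special case of the Chebotarev density theorem for function fields; compare~\cite{Micheli}. We include its proof because we need it for every monic polynomial.

\begin{lemma}\label{lm:fibers}
Let $m\ge2$, let $q$ be a power of a prime $p\equiv1\pmod m$, and let $F\in\F_q[x]$ be monic of degree $m$. Then $F-\tau$ has $m$ distinct roots in $\F_q$ for at least $q/m!-m\sqrt q-m$ values $\tau\in\F_q$.
\end{lemma}
\begin{proof}
Let $L$ be the splitting field of $F(x)-t$ over $\F_q(t)$, and let $\Delta\le m!$ be its degree. Embed $\F_q(t)$ in the Laurent series field $\F_q((s))$ by $t=s^{-m}$, and put $x=y/s$. Then
\[
s^m\big(F(y/s)-t\big)\equiv y^m-1\pmod s.
\]
The right side has $m$ simple roots in $\F_q$. By Hensel's lemma, $F(x)-t$ has $m$ distinct roots in $\F_q((s))$. So $L$ is Galois over $\F_q(t)$ and embeds in $\F_q((s))$. In particular, its field of constants is $\F_q$.

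The extension is tame because $p>m$. Over the algebraic closure of $\F_q$, it can ramify only above infinity and the at most $m-1$ critical values of $F$. By the Riemann--Hurwitz formula, the genus $\gamma$ of $L$ satisfies $2\gamma-2\le-2\Delta+m(\Delta-1)$, so $2\gamma\le m\Delta$.

The Hasse--Weil bound states that a function field of genus $\gamma$ with full constant field $\F_q$ has at least $q+1-2\gamma\sqrt q$ places of degree one~\cite{Stichtenoth}. Each such place of $L$ lies above a point of $\F_q\cup\{\infty\}$, and at most $\Delta$ lie above the same point. At least $q/\Delta-m\sqrt q$ points therefore have such a place above them. Discard infinity and the critical values. For each remaining $\tau$, reduce the roots of $F(x)-t$, which are integral over $\F_q[t]$, at a place of degree one above $\tau$. This splits $F-\tau$ into linear factors over $\F_q$. They are distinct because $\tau$ is not a critical value.
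\end{proof}

We also use a sampling argument in the style of Katz and Trevisan~\cite{KT}.

\begin{lemma}\label{lm:sample}
Fix $\alpha,\beta,\delta>0$. On a ground set of size $k$, take at most $k^\alpha$ families, each consisting of at least $k^\delta$ pairwise disjoint sets of size at most $\beta$. For large $k$, some set $Y$ of size at most $2k^{1-\delta/(2\beta)}$ contains a member of every family.
\end{lemma}
\begin{proof}
Put each point in $Y$ independently with probability $k^{-\delta/(2\beta)}$. A given member lies in $Y$ with probability at least $k^{-\delta/2}$. So the probability that some family has no member in $Y$ is at most $k^\alpha\exp(-k^{\delta/2})$, which tends to zero. By Markov's inequality, the size bound fails with probability at most $1/2$.
\end{proof}

\begin{lemma}\label{lm:keys}
Fix $m>N$ and a prime $p\equiv1\pmod m$. For all large powers $q$ of $p$, there is a set $Y_0\subseteq\F_q$ of size $o(q)$ with the following property. For every $N$-set $P\subseteq\F_q$, there is an $m$-set $\Sigma(P)\subseteq Y_0\setminus P$ such that $P\cup\Sigma(P)$ is admissible for $\mathcal G_{m,m-N}$.
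\end{lemma}
\begin{proof}
Divide with remainder: $x^{m+N}=\Pi_PF+\rho$, where $F$ is monic of degree $m$ and $\deg\rho<N$. The root sets of the polynomials $F-\tau$ in Lemma~\ref{lm:fibers} are pairwise disjoint, so at most $N$ of them meet $P$. If $\Sigma$ is one of the others, then
\[
\Pi_{P\cup\Sigma}=\Pi_P(F-\tau)=x^{m+N}-\rho-\tau\Pi_P.
\]
The last two terms have degree at most $N=m-(m-N)$, so $P\cup\Sigma$ is admissible. For large $q$, each $P$ has at least $\sqrt q$ such sets $\Sigma$. Apply Lemma~\ref{lm:sample} to these families, of which there are at most $q^N$.
\end{proof}

For $M>N$ and large $K$, the Gap-Coding scheme is built as follows.
\begin{itemize}
\item[] \textbf{Step 1}: Fix a prime $p\equiv1\pmod M$, and let $q$ be its least power with $q\ge K$.
\item[] \textbf{Step 2}: Take $Y_0$ from Lemma~\ref{lm:keys} with $m=M$. Label the positions by a $K$-subset $\Omega$ of $\F_q$ that contains $Y_0$.
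\item[] \textbf{Step 3}: Let $\mathcal C$ consist of the evaluations of $\mathcal G_{M,M-N}$ on $\Omega$, and put $S(W)=\Sigma(W)$.
\item[] \textbf{Step 4}: The user sends the permutation of Lemma~\ref{lm:base}. The server returns the syndrome of the permuted messages with respect to $\mathcal C$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We have $q<pK$, so $|Y_0|=o(K)$ and Step 2 is possible. Lemma~\ref{lm:gap} gives (R), and it gives (S) with $u=M-N$. The members of $\mathcal G_{M,M-N}$ have degree less than $2M\le K$. Evaluation is therefore injective, and $\dim\mathcal C=2M-N$.
\end{proof}

\subsection{Schemes of the Highest Level}

The blocks in cases (b) and (c) below form classical Steiner systems: the lines of an affine space, and the sublines of a projective line.

\begin{proof}[Proof of Theorem~\ref{thm:top}]
(a) Split the positions into blocks of size $M+1$ and send the sum of each block~\cite{Kadhe}. Condition (R) is clear. A set of at most $M$ positions contains no whole block, which gives (S).

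(b) Put $\ell=M+2$ and $q=\ell^e$. Evaluate $\mathcal G_{M,M-1}$ on all of $\F_q$. For $W=\{a,b\}$ take $B(W)=a+(b-a)\F_\ell$. Then
\[
\Pi_{B(W)}=x^\ell-a^\ell-(b-a)^{\ell-1}(x-a).
\]
So $B(W)$ is admissible, and Lemma~\ref{lm:gap} gives (R) and (S) with $u=M-1$.

(c) Keep $\ell$ and $q$. The positions are the $q+1$ points of the projective line over $\F_q$. The code consists of the values, at fixed representatives of these points, of the forms
\[
f=x^\ell g_0(x,y)+y^\ell g_1(x,y),
\]
where $g_0,g_1$ are homogeneous of degree $M-2$. This space is invariant under invertible linear substitutions over $\F_q$, because raising to the power $\ell$ is additive. These substitutions act transitively on triples of points, and rescaling the representatives does not affect (R) or (S). We may therefore assume that $W=\{(1:0),(0:1),(1:1)\}$.

Let $B(W)$ be the $\ell+1=M+3$ points with representatives in $\F_\ell^2$. At these representatives, $f$ agrees with $xg_0+yg_1$, a form of degree $M-1$. If this form vanishes at $M$ points, it is zero. This proves (R).

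The code contains $(x^\ell y-xy^\ell)g$ for every form $g$ of degree $M-3$. The first factor vanishes exactly on $B(W)$, and $g$ can take any values at $M-2$ given points. This proves (S) with $u=M-2$.
\end{proof}

\begin{example*}
Example~\ref{eg:1} is case (b) with $\ell=7$ and $e=2$. Its blocks are the $56$ lines of the affine plane of order $7$. By Theorem~\ref{thm:main}(a), no scheme is $5$-secure, so $u^*(49,5,2)=4$. By contrast, $u^*(K,5,2)=3$ for every large $K\not\equiv1\pmod6$.
\end{example*}

\subsection{Reducing the Number of Transmissions}

Gap-Coding sends almost $K$ symbols. To send fewer, we first place most messages on the edges of a graph of large girth and form one sum per vertex, as in~\cite{RMV}. We then apply Gap-Coding to these sums together with the few remaining messages, which serve as keys.

Assume $d\ge9$, and put
\[
n=\lfloor d\rfloor-4\ge5,\qquad m=u+5N,\qquad b=M+N-m.
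\]
Then $nN\le b<(n+1)N$. Fix a prime $p\equiv1\pmod m$. Fix also a finite $n$-regular graph $G_0$ of girth greater than $2(b+u)n^N$. Regular graphs of every degree at least $3$ and arbitrarily large girth exist~\cite{ES}.

\begin{itemize}
\item[] \textbf{Step 1}: Let $q$ be the least power of $p$ with $q\ge K$, and take $Y_0$ from Lemma~\ref{lm:keys}. Let $G=(V,E)$ consist of as many disjoint copies of $G_0$ as possible, subject to $|E|\le K-|Y_0|$. Extend $Y_0$ to a set $Y\subseteq\F_q$ of size $K-|E|=o(K)$. The positions are $E\cup Y$. Since $|V|\le|E|$, we may identify $V$ with a subset of $\F_q\setminus Y$.

\item[] \textbf{Step 2}: Choose a maximal set $V_0$ of vertices at pairwise distance greater than $N$. Put $T_y=X_y$ for $y\in Y$, and $T_a=\sum_{e\ni a}X_e$ for $a\in V\setminus V_0$. The base answer is the syndrome of $T$ with respect to the evaluations of $\mathcal G_{m,m-N}$ on $Y\cup(V\setminus V_0)$.

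\item[] \textbf{Step 3}: Let $W$ be an $N$-set of positions. The edges in $W$ form a forest, and each of its trees has at most one vertex in $V_0$. Root each tree at that vertex if there is one, and anywhere otherwise. Let $V_W$ be the set of non-root vertices of the forest. Then $P=V_W\cup(W\cap Y)$ has exactly $N$ elements.

\item[] \textbf{Step 4}: Choose a set $E_W$ of exactly $b-|W\cap Y|$ edges that includes all edges meeting $V_W$. This is possible because $n|V_W|+|W\cap Y|\le nN\le b$. Put
\[
B(W)=E_W\cup(W\cap Y)\cup\Sigma(P).
\]
This set contains $W$ and has $b+m=M+N$ elements. Put $S(W)=B(W)\setminus W$.
\end{itemize}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:cost}]
The answer has at most $|V|+|Y|\le2K/n+o(K)$ symbols. Its kernel $\mathcal C$ consists of the vectors $c\in\F_q^{E\cup Y}$ for which some $f\in\mathcal G_{m,m-N}$ satisfies
\begin{align}
c_y=f(y)\quad(y\in Y),\qquad\sum_{e\ni a}c_e=f(a)\quad(a\in V\setminus V_0).\label{eq:kernel}
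\end{align}

\emph{Condition (R).} Let $c$ vanish on $S(W)$. Then $f$ vanishes on $\Sigma(P)$, and hence on $P$ by Lemma~\ref{lm:gap}. So $c$ vanishes on $W\cap Y$, and its sum at each vertex of $V_W$ is zero. The edges at these vertices that are not in $W$ lie in $S(W)$. Working from the leaves of the forest to its roots, we find that $c$ vanishes on $W\cap E$.

\emph{Condition (S).} Prescribe values on a set $U$ of at most $u$ positions outside $B(W)$. Let $G'$ be obtained from $G$ by deleting the edges in $E_W\cup(U\cap E)$. Let $V_1$ be the set of vertices whose component in $G'$ avoids $V_0$. It contains $V_W$.

We first bound $|V_1|$. By maximality of $V_0$, every vertex has a path of length at most $N$ to $V_0$ in $G$. For a vertex of $V_1$, this path uses a deleted edge. So every vertex of $V_1$ is within distance $N-1$ of an end of a deleted edge, which gives $|V_1|\le2(b+u)n^N$. By the girth assumption, the components inside $V_1$ are trees. A tree component with $j$ vertices carries $nj-2(j-1)>(n-2)j$ ends of deleted edges. Since $b<(n+1)N$ and $n\ge5$, it follows that
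\begin{align}
|V_1|\le\frac{2(b+|U\cap E|)}{n-2}\le4N+|U\cap E|.\label{eq:V1}
\end{align}

We now build a codeword. Give $c$ the prescribed values on $U\cap E$. Set $c=0$ on $E_W$ and on the edges of $G'$ inside $V_1$. This fixes the sum $\sigma_a$ of $c$ at each $a\in V_1$, and $\sigma_a=0$ for $a\in V_W$.

The set $(V_1\setminus V_W)\cup(U\cap Y)$ avoids $P\cup\Sigma(P)$. By \eqref{eq:V1}, its size is at most $4N+u=m-N$. Lemma~\ref{lm:gap} thus provides $f\in\mathcal G_{m,m-N}$ that vanishes on $P\cup\Sigma(P)$, equals $\sigma_a$ at each $a\in V_1$, and has the prescribed values on $U\cap Y$. Put $c_y=f(y)$ for $y\in Y$.

In each remaining component of $G'$, take a spanning tree rooted at a vertex of $V_0$, and set $c=0$ on the other edges of the component. Working from the leaves to the root, choose the value on the edge from each vertex $a$ to its parent so that the sum at $a$ is $f(a)$. No equation is imposed at the root. The resulting $c$ satisfies \eqref{eq:kernel}, vanishes on $B(W)$, and has the prescribed values on $U$. This proves (S), and hence \eqref{eq:upper}.

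For $d\ge9$ we have $2/(\lfloor d\rfloor-4)\le2/(d-5)\le9/d$. For $d<9$, Gap-Coding uses at most $K\le9K/d$ transmissions. This gives the upper bound in \eqref{eq:order}.
\end{proof}

\section*{Appendix}

We prove the lower bounds of Theorem~\ref{thm:cost}. The idea is that after $o(K)$ messages are revealed, a $u$-secure answer serves any $N-1$ demands with only $M-u$ side information messages. We begin with the standard bound without security; compare~\cite{Kadhe,KHSK,RMV}.

\begin{lemma}\label{lm:greedy}
If $N'\ge1$ and $K>M'+N'$, then $R_0^*(K,M',N')\ge N'\lfloor K/(M'+N')\rfloor$.
\end{lemma}
\begin{proof}
Take a base answer $A$ and put $k=\lfloor K/(M'+N')\rfloor$. Choose demand sets $W_1,\dots,W_k$ so that each avoids the blocks of the earlier ones. Given $A$ and the messages outside $W_1\cup\dots\cup W_k$, one can decode $X_{W_1},\dots,X_{W_k}$ in this order. Hence $H(A)\ge kN'$, and Lemma~\ref{lm:base} completes the proof.
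\end{proof}

A \emph{sunflower} is a family of sets in which every two members have the same intersection, called the core. The parts of the members outside the core are the petals. Erd\H{o}s and Rado~\cite{ER} proved that any family of more than $s!(k-1)^s$ distinct $s$-sets contains a sunflower with $k$ members.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:cost}]
Let $N\ge2$, and let $A$ be a base answer of level $u$, where $1\le u\le M-N+1$. All estimates below depend only on $K,M,N,u$, so by Lemma~\ref{lm:base} it suffices to bound $H(A)$.

Fix an $(N-1)$-set $J$. The blocks $B(J\cup\{x\})$ with $x\notin J$ cover $[K]$, so at least $K/(M+N)$ of them are distinct. For large $K$, they contain a sunflower with at least $K^{1/(2(M+N))}>M+N$ members. Let $D(J)\supseteq J$ be its core.

Distinct members come from distinct points $x$, so some member $B(J\cup\{x\})$ has $x\notin D(J)$. Any other member $B$ misses $x$. Lemma~\ref{lm:escape} then gives $|B(J\cup\{x\})\setminus B|\ge u+1$. Hence $|D(J)|\le M+N-u-1$, that is,
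\[
|D(J)\setminus J|\le M-u.
\]

By Lemma~\ref{lm:sample}, there is a set $Y$ of size $o(K)$ that contains a petal of each of these sunflowers, one sunflower for each $J$. If the petal of $B(J\cup\{x\})$ lies in $Y$, then
\[
S(J\cup\{x\})\subseteq(D(J)\setminus J)\cup Y.
\]
Thus $X_J$ is determined by $A'=(A,X_Y)$ and $X_{D(J)\setminus J}$. After padding each set $D(J)\setminus J$ to size $M-u$, we see that $A'$ is a base answer of level $0$ for the parameters $(K,M-u,N-1)$. Therefore
\[
H(A)\ge H(A')-|Y|\ge R_0^*(K,M-u,N-1)-o(K).
\]
With Lemma~\ref{lm:greedy}, this proves \eqref{eq:lower}. For $u\le M-N$ we have $d\ge1$, and so
\[
\frac{N-1}{M-u+N-1}\ge\frac1{2d+1}\ge\frac1{3d}.
\]
This gives the lower bound in \eqref{eq:order}.

Finally, let $u=M-N+1$. By Theorem~\ref{thm:main}(b), two distinct blocks share at most $N-1$ points, so $D(J)=J$ for every $J$. Then $A'$ determines all messages, and $H(A)\ge K-o(K)$.
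\end{proof}

\end{document}
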